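# First-Order Identification with Binary-Valued Observations under Persistent Excitation: Exact Rates and a Threshold at Condition Number Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under persistent excitation, the Quasi-Newton algorithm of Zhang, Zhao and Guo identifies a regression model from binary-valued observations with squared error $O(\log n/n)$ and regret $O(\log n)$. We determine how much of this survives without a matrix gain. We assume dimension at least two, bounded regressors and thresholds, a known compact convex parameter set with interior, and i.i.d. integrable noise with a known positive, locally Lipschitz density. The regressors are persistently exciting, and their Gram matrix has condition number at most $\kappa+O(1/n)$, where $\kappa>1$.

Call an algorithm first-order if it sums the regressors with scalar weights, each fixed before the next regressor arrives. This allows arbitrary data-dependent step sizes, as well as momentum and averaging with deterministic coefficients. The minimax mean square error of this class is of order $1/n$ for $\kappa<3$ and $n^{-2/(\kappa-1)}$ for $\kappa>3$. At $\kappa=3$ it is $\log n/n$ for exogenous regressors and $(\log n)^2/n$ for adapted ones.

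For $\kappa>3$ we also treat recursions that move along the current regressor, with projections or resets allowed. For almost every parameter, a feedback sequence depending on the parameter and the recursion forces either inconsistency or regret of order $n^{(\kappa-3)/(\kappa-1)}$ infinitely often. One algorithm, which does not know $\kappa$, attains all these rates.

## 1 Introduction

### 1.1 Background

This paper asks what is lost when a system with a one-bit sensor is identified with scalar gains. The model is

$$y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad k=0,1,\ldots,\tag{1}$$

with unknown parameter $\theta\in\mathbb R^p$, regressor $\phi_k$ and noise $v_{k+1}$. The sensor compares the output with a threshold $c_k$ and reports

$$s_{k+1}=I(y_{k+1}\ge c_k).\tag{2}$$

Switching sensors and one-bit sensor networks produce data of this form.

Write $S_n=\sum_{k<n}\phi_k\phi_k^\top$. Persistent excitation (PE) means that $\lambda_{\min}(S_n)$ grows linearly in $n$. *Uniform* PE is the stronger condition that the Gram matrices of all windows of some fixed length are uniformly positive definite.

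### 1.2 Related works

Guo and Zhao (2013) analyzed a projected gradient algorithm for (1)–(2) under uniform PE. Zhang, Zhao and Guo (2022), cited below as ZZG, introduced a projected Quasi-Newton algorithm. When the noise density is bounded below on the relevant interval, its squared error is $O(\log n/\lambda_{\min}(S_n))$ and its accumulated regret is $O(\log n)$, almost surely. They motivate it by arguing that better convergence requires a matrix gain, but they prove no lower bound.

Other results point the opposite way. Under uniform PE, Ke, Wang, Zhao and Zhang (2022) obtain mean square error $O(1/n)$ with a scalar gain $a/n$, provided $a$ is large enough. In stationary problems, averaged gradient iterates achieve the accuracy of Newton's method (Polyak and Juditsky, 1992). One could therefore hope to improve ZZG by removing the matrix gain, at least under PE. The known negative results leave three gaps.

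First, the results on weak excitation concern one gain rule. Chen and Guo (1986) showed that the classical stochastic gradient algorithm can fail when the condition number grows like $(\log\operatorname{tr}S_n)^\alpha$ with $\alpha>1$. Yao and Zhang (2025) proved consistency for $\alpha<1$. Neither result limits other rules under PE.

Second, the familiar slow rates are caused by poor tuning. A gain $a/n$ with small $a$ gives a bad exponent (Chung, 1954; Ke et al., 2022), and increasing $a$ repairs it. Lower bounds for i.i.d. least squares concern factors depending on the condition number (Ge et al., 2019) or the initial iterations (Varre and Flammarion, 2022).

Third, these works do not say whether a first-order recursion can have both consistency and logarithmic regret under PE, as the algorithm of ZZG does.

### 1.3 Contributions

The following results hold under Assumptions 1–4 below, for PE regressors with condition number at most $\kappa+O(1/n)$.

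- We find the order of the minimax mean square error over all first-order algorithms, for every $\kappa>1$. The order $1/n$ is attainable exactly when $\kappa<3$. For $\kappa>3$ the exponent is $2/(\kappa-1)$, in every dimension $p\ge2$.

- For $\kappa>3$, we show that consistency and logarithmic regret are incompatible in the worst case over feedback regressors. This concerns recursions along the current regressor, even with projections or resets. The optimal regret exponent of consistent recursions is $(\kappa-3)/(\kappa-1)$.

- We construct a single step-size rule that attains these bounds.

To our knowledge, these exponents and the threshold are new. The lower bounds use regressors of constant condition number whose normal vectors form a martingale. The upper bounds use a resolvent identity.

Several ingredients are borrowed. Restricting iterates to a span is standard in optimization lower bounds (Nemirovski and Yudin, 1983). Becker, Kumar and Wei (1985) exploited the geometry of updates along the regressor in adaptive control. We also use the secular equation for rank-one updates (Golub, 1973), the van Trees argument (Gill and Levit, 1995), and a two-step linearization in the spirit of Zhang and Guo (2022).

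Section 2 states the results and Section 3 proves them. Section 4 gives examples, and Section 5 concludes.

## 2 The main results

### 2.1 Notations and assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. For estimates $\hat\theta_k$, put $\tilde\theta_k=\theta-\hat\theta_k$. As in ZZG, the regret of the adaptive predictor at time $k$ is

$$R_k=(\phi_k^\top\tilde\theta_k)^2.$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on the quantities $p,M,D,\bar c,f,\kappa,\delta,K$ introduced next.

**Assumption 1.** We have $p\ge2$. The regressors are adapted to a filtration $\{\mathcal F_k\}$, and $\|\phi_k\|\le M$ for a known constant $M>0$.

**Assumption 2.** The parameter lies in a known compact convex set $D$ with nonempty interior. Put $L=\max_{x\in D}\|x\|$.

**Assumption 3.** The threshold $c_k$ is a known function of $\phi_0,\ldots,\phi_k,s_1,\ldots,s_k$, and $|c_k|\le\bar c$.

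**Assumption 4.** The noise $v_{k+1}$ is integrable, $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It has a known distribution function $F$ whose density $f$ is positive and locally Lipschitz on $\mathbb R$.

These assumptions specialize those of ZZG. They cover Gaussian noise with fixed or adaptive thresholds.

**Definition 1.** Let $\kappa>1$. The regressors are *$\kappa$-exciting* if there are constants $\delta>0$ and $K\ge0$ such that, almost surely for all $n$,

$$\lambda_{\min}(S_n)\ge\delta n-K,\qquad \lambda_{\max}(S_n)\le\kappa\lambda_{\min}(S_n)+K.\tag{3}$$

They are *exogenous* if the sequence $\{\phi_k\}$ is independent of the sequence $\{v_k\}$.

Throughout, $\gamma=1/(\kappa-1)$, and

$$\rho_n=n^{-2\gamma}\sum_{k=1}^n k^{2\gamma-2},\qquad \rho_n^*=n^{-2\gamma}\Big(\sum_{k=1}^n k^{\gamma-3/2}\Big)^2 .$$

Their orders are as follows.

| | $1<\kappa<3$ | $\kappa=3$ | $\kappa>3$ |
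|---|---|---|---|
| $\rho_n$ | $1/n$ | $\log n/n$ | $n^{-2/(\kappa-1)}$ |
| $\rho_n^*$ | $1/n$ | $(\log n)^2/n$ | $n^{-2/(\kappa-1)}$ |

### 2.2 Recursive algorithms

An algorithm is a sequence of estimates in which $\hat\theta_n$ is a measurable function of $(\phi_k,s_{k+1})_{k<n}$.

**Definition 2.** An algorithm is *first-order* if

$$\hat\theta_n=\hat\theta_0+\sum_{k<n}g_{n,k}\phi_k,\tag{4}$$

where each scalar $g_{n,k}$ is a function of $(\phi_i,s_{i+1})_{i\le k}$.

**Definition 3.** An algorithm is a *safeguarded recursion* if there is a closed Lebesgue-null set $\mathcal E\subset\mathbb R^p$ such that, at every step,

$$\hat\theta_{k+1}-\hat\theta_k\in\mathbb R\phi_k\qquad\text{or}\qquad\hat\theta_{k+1}\in\mathcal E .$$

**Remark 1.** Both classes contain every recursion $\hat\theta_{k+1}=\hat\theta_k+g_k\phi_k$, with no restriction on the sign or size of $g_k$. Since $g_{n,k}$ may depend on $n$, Definition 2 also covers tuning to the horizon, and momentum or averaging with deterministic coefficients. Definition 3 covers projection onto a fixed closed convex set, with $\mathcal E$ its boundary. It also covers resets to a fixed point, as in expanding truncations.

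The following algorithm belongs to both classes. Let $\beta=\min_{|x|\le LM+\bar c}f(x)$, and let $\Pi_A$ be the projection onto $D$ in the norm $(x^\top Ax)^{1/2}$.

**Algorithm 1.** Choose $\bar\theta_0=z_0=\hat\theta_0\in D$, and put

$$P_k=(I+\beta^2S_k)^{-1},\qquad Q_k=I+S_k,\qquad \nu_k=1+\lambda_{\max}(Q_k).$$

*Step 1.* Run the recursion of ZZG, and use it to form a pseudo-output:

$$e_{k+1}=s_{k+1}-1+F(c_k-\phi_k^\top\bar\theta_k),\qquad
\bar\theta_{k+1}=\Pi_{P_{k+1}^{-1}}\{\bar\theta_k+\beta P_{k+1}\phi_ke_{k+1}\},$$

$$\bar y_{k+1}=\phi_k^\top\bar\theta_k+\frac{e_{k+1}}{f(c_k-\phi_k^\top\bar\theta_k)} .$$

*Step 2.* Apply least squares to the pseudo-outputs:

$$\varepsilon_{k+1}=\bar y_{k+1}-\phi_k^\top z_k,\qquad z_{k+1}=z_k+Q_{k+1}^{-1}\phi_k\varepsilon_{k+1}.\tag{5}$$

*Step 3.* Set $\hat\theta_{k+1}=\hat\theta_k+g_k\phi_k$, where

$$g_k=\frac{\varepsilon_{k+1}}{\nu_{k+1}}+\phi_k^\top(\nu_{k+1}I-Q_k)^{-1}(z_k-\hat\theta_k).\tag{6}$$

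The algorithm does not use $\kappa$, $\delta$ or $K$. It computes its scalar step with matrices, so it saves no computation. Its role is to show that the lower bounds are exact.

### 2.3 Lower bounds and convergence results

**Theorem 1.** Under Assumptions 1–4, let $\kappa>1$.

(i) There is an exogenous $\kappa$-exciting sequence, whose law does not depend on $\theta$, such that every first-order algorithm satisfies

$$\sup_{\theta\in D}E\|\tilde\theta_n\|^2\ge c\rho_n\qquad\text{for all }n\ge2p .$$

(ii) For every first-order algorithm and every $n\ge2p$, there are $\theta\in D$ and an adapted $\kappa$-exciting sequence with $E\|\tilde\theta_n\|^2\ge c\rho_n^*$.

The next result concerns sample paths, as the theorems of ZZG do.

**Theorem 2.** Under Assumptions 1–4, let $\kappa>3$ and fix a safeguarded recursion. For Lebesgue-almost every $\theta\in D$ there is an adapted $\kappa$-exciting sequence with the following property. On every sample path, either $\hat\theta_n\not\to\theta$, or both

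$$\liminf_{n\to\infty}n^{1/(\kappa-1)}\|\tilde\theta_n\|>0
\quad\text{and}\quad
\limsup_{n\to\infty}n^{-\frac{\kappa-3}{\kappa-1}}\sum_{k=0}^nR_k>0 .\tag{7}$$

**Remark 2.** In both theorems, $S_n$ has condition number exactly $\kappa$ for all $n\ge p$, and $\delta,K$ depend only on $\kappa,p,M$. In Theorems 1(ii) and 2, the rule generating the regressors depends on $\theta$ and on the algorithm. The framework of ZZG permits this. By their Corollaries 1 and 2, the Quasi-Newton algorithm has squared error $O(\log n/n)$ and regret $O(\log n)$ almost surely on the same data.

**Theorem 3.** Under Assumptions 1–4, let the regressors be $\kappa$-exciting. For every $\theta\in D$, Algorithm 1 is strongly consistent and has the following properties.

(i) $E\|\tilde\theta_n\|^2\le C\rho_n^*$. The auxiliary matrix-gain estimate satisfies $E\|z_n-\theta\|^2\le C/n$.

(ii) If the regressors are exogenous, then $E\|\tilde\theta_n\|^2\le C\rho_n$.

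(iii) If $\kappa>3$, then almost surely

$$\|\tilde\theta_n\|=O\big(n^{-1/(\kappa-1)}\big),\qquad \sum_{k=0}^nR_k=O\big(n^{\frac{\kappa-3}{\kappa-1}}\big).$$

(iv) If $\kappa<3$, then $E\sum_{k=0}^nR_k=O(\log n)$.

Theorems 1 and 3 give the minimax rates.

**Corollary 1.** Under Assumptions 1–4, fix $\kappa>1$, a sufficiently small $\delta$ and a sufficiently large $K$. The quantity

$$\inf_{\text{first-order algorithms}}\ \sup_{\theta\in D}\ \sup_{\{\phi_k\}\text{ satisfying (3)}}E\|\tilde\theta_n\|^2$$

is of order $\rho_n$ over exogenous regressors and of order $\rho_n^*$ over adapted regressors. In both cases it is $O(1/n)$ if and only if $\kappa<3$.

## 3 Proofs of the main results

Lemmas 1–3 serve the lower bounds, and Lemmas 4–5 serve the upper bounds.

We work first in the plane of the first two coordinates. Let $J$ be the rotation of this plane by $\pi/2$, and put $d=1/\kappa=\gamma/(1+\gamma)$. For $m\ge1$, define positive numbers by

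$$a_m^2=\frac m{m+\gamma},\quad t_m^2=d\,\frac{m+1+2\gamma}{m},\quad
\bar a_m^2=\frac{m+1+2\gamma}{m+1+\gamma},\quad \bar t_m^2=d\,\frac{m}{m+1+2\gamma}.$$

For a unit vector $u$ in the plane, let

$$\Sigma_m(u)=(m+\gamma)\big[uu^\top+d\,(Ju)(Ju)^\top\big].$$

This $2\times2$ matrix has condition number $\kappa$.

**Lemma 1.** Let $\xi=\pm1$ and $\psi=a_m(u+\xi t_mJu)$. Then $\|\psi\|^2=1+d$, and there is a unit vector $u'$ with

$$\Sigma_m(u)+\psi\psi^\top=\Sigma_{m+1}(u'),\qquad \psi=\bar a_m(u'+\xi\bar t_mJu').$$

**Proof.** Substitution gives $a_m^2(1+t_m^2)=\bar a_m^2(1+\bar t_m^2)=1+d$. In the basis $(u,Ju)$,

$$(m+1+\gamma)I-\Sigma_m(u)=\operatorname{diag}(1,\chi),\qquad \chi=\frac{m+1+2\gamma}{1+\gamma}>1 .$$

This matrix maps $x=a_m(u+\xi t_m\chi^{-1}Ju)$ to $\psi$. Since $t_m^2=\gamma\chi/m$,

$$\psi^\top x=a_m^2\Big(1+\frac\gamma m\Big)=1,\qquad \|x\|^2=a_m^2\Big(1+\frac{\gamma}{m\chi}\Big)=\bar a_m^{-2}.$$

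Hence $u'=\bar a_mx$ is a unit eigenvector of $\Sigma_m(u)+\psi\psi^\top$ with eigenvalue $m+1+\gamma$. The trace shows that the other eigenvalue is $d(m+1+\gamma)$.

Finally, $\psi^\top u'=\bar a_m$, and $\psi^\top Jx=\xi a_m^2t_m(1-\chi^{-1})$ has the sign of $\xi$. The value of $\|\psi\|$ then forces $\psi^\top Ju'=\xi\bar a_m\bar t_m$. ∎

**The regressors.** Choose $\phi_0,\ldots,\phi_{p-1}$ along the coordinate axes so that

$$S_p=(1+\gamma)\operatorname{diag}(1,d,1,\ldots,1).$$

Let $u_1$ be the first coordinate vector, and put $k_m=1+m(p-1)$. Round $m\ge1$ consists of the times $k_m\le k<k_{m+1}$. Given signs $\xi_1=1,\xi_2,\xi_3,\ldots$, the first regressor of round $m$ is

$$\phi_{k_m}=\psi_m:=a_m(u_m+\xi_mt_mJu_m).$$

The other $p-2$ regressors of the round are the coordinate vectors $3,\ldots,p$. Take $u_{m+1}$ to be the vector $u'$ of Lemma 1.

For $k_m<n\le k_{m+1}$, the planar block of $S_n$ is $\Sigma_{m+1}(u_{m+1})$. The remaining eigenvalues lie in $[m+\gamma,m+1+\gamma]$, and $d(m+1+\gamma)=dm+\gamma\le m+\gamma$. Therefore

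$$\lambda_{\max}(S_n)=m+1+\gamma=\kappa\lambda_{\min}(S_n).$$

So the sequence is $\kappa$-exciting for every choice of signs. Its norms are at most $\sqrt{2+\gamma}$. If $M$ is smaller, multiply all regressors by a constant. This changes only the constants below, so we suppress it.

Define

$$W_m=\prod_{i=1}^m(1+2\gamma/i)^{1/2}\asymp m^\gamma,\qquad w_m=W_mJ\psi_m .$$

Then $\|w_m\|=\sqrt{1+d}\,W_m$, and $w_m$ is orthogonal to every regressor of round $m$. Given $\xi_1,\ldots,\xi_m$, let $w_{m+1}^\pm$ be the value of $w_{m+1}$ when $\xi_{m+1}=\pm\xi_m$.

**Lemma 2.** There are deterministic numbers $q_m\in(0,1/2)$ and $\ell_m>0$, with $q_m\asymp1/m$ and $\ell_m\asymp m^\gamma$, such that

$$w_m=(1-q_m)w_{m+1}^++q_mw_{m+1}^-,\qquad w_{m+1}^--w_{m+1}^+=\ell_m\xi_mu_{m+1}.\tag{8}$$

The angle between $w_m$ and $w_{m+1}^+$ is at most $C/m$.

**Proof.** By Lemma 1,

$$w_m=W_m\bar a_m(Ju_{m+1}-\xi_m\bar t_mu_{m+1}),$$

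$$w_{m+1}^\pm=W_{m+1}a_{m+1}(Ju_{m+1}\mp\xi_mt_{m+1}u_{m+1}).$$

The definitions give $W_m\bar a_m=W_{m+1}a_{m+1}$. Thus (8) holds with $q_m=(1-\bar t_m/t_{m+1})/2$ and $\ell_m=2W_m\bar a_mt_{m+1}$.

We have $0<\bar t_m<\sqrt d<t_{m+1}\le C$ and $t_{m+1}-\bar t_m\asymp1/m$, which gives the claims about $q_m$ and $\ell_m$. The angle equals $\arctan t_{m+1}-\arctan\bar t_m\le C/m$. ∎

Fix a prior density $\pi$ that is the square of a $C^1$ function supported in the interior of $D$. Its Fisher information is finite. We need the following variant of the van Trees inequality.

**Lemma 3.** Let $\theta\sim\pi$. Let $X$ take finitely many values, with conditional probabilities $p_\theta(\cdot)$ that are positive and $C^1$ in $\theta$. Suppose that $G=\nabla_\theta\log[\pi(\theta)p_\theta(X)]$ satisfies $E\|G\|^2\le C_0m$. Then, for every vector $x(X)$ and unit vector $u(X)$,

$$E\tanh^2\eta\ge\frac1{C_0+2},\qquad\text{where }\eta=\sqrt m\,u(X)^\top(\theta-x(X)).$$

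**Proof.** For each value of $X$, integrate by parts in $\theta$ along $u(X)$. Summing over the values gives

$$\sqrt m\,E(1-\tanh^2\eta)=-E[\tanh(\eta)\,u(X)^\top G].$$

With $b=E\tanh^2\eta$, the Cauchy–Schwarz inequality yields $1-2b\le(1-b)^2\le C_0b$. ∎

**Lemma 4.** The pseudo-outputs of Algorithm 1 satisfy

$$\bar y_{k+1}=\phi_k^\top\theta+\omega_{k+1}+r_k,$$

where $E(\omega_{k+1}\mid\mathcal F_k)=0$, $|\omega_{k+1}|\le1/\beta$, and

$$\Big\|\sum_{k<n}|r_k|\Big\|_{L^2}\le C\log(n+1).\tag{9}$$

**Proof.** Put $\Delta_k=\phi_k^\top(\theta-\bar\theta_k)$ and $\bar\omega_{k+1}=s_{k+1}-1+F(c_k-\phi_k^\top\theta)$. The latter is a martingale difference bounded by one, and

$$e_{k+1}-\bar\omega_{k+1}=F(c_k-\phi_k^\top\bar\theta_k)-F(c_k-\phi_k^\top\theta).\tag{10}$$

Take $\omega_{k+1}=\bar\omega_{k+1}/f(c_k-\phi_k^\top\bar\theta_k)$. Since $f$ is locally Lipschitz, (10) gives $|r_k|\le C\Delta_k^2$.

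To bound $\sum\Delta_k^2$ we follow the Lyapunov argument of ZZG. Let $V_k=(\theta-\bar\theta_k)^\top P_k^{-1}(\theta-\bar\theta_k)$. The projection is nonexpansive and $|e_{k+1}|\le1$, so

$$V_{k+1}\le V_k+\beta^2\Delta_k^2-2\beta\Delta_ke_{k+1}+\beta^2\phi_k^\top P_{k+1}\phi_k .$$

By (10), $\Delta_k(e_{k+1}-\bar\omega_{k+1})\ge\beta\Delta_k^2$. Also,

$$\beta^2\phi_k^\top P_{k+1}\phi_k=1-\frac{\det P_{k+1}}{\det P_k}\le\log\frac{\det P_k}{\det P_{k+1}}.$$

Summing, we obtain

$$\beta^2\sum_{k<n}\Delta_k^2\le C\log(n+1)-2\beta\sum_{k<n}\Delta_k\bar\omega_{k+1}.\tag{11}$$

Taking expectations gives $E\sum_{k<n}\Delta_k^2\le C\log(n+1)$. This also bounds the second moment of the martingale in (11). Taking $L^2$ norms in (11) now proves (9). ∎

**Lemma 5.** Put

$$b_k=(\nu_kI-Q_k)^{-1}(z_k-\hat\theta_k),\qquad B_k=(\nu_{k+1}I-Q_k)^{-1}(\nu_kI-Q_k).$$

Then $b_0=0$ and

$$b_{k+1}=B_kb_k+\nu_{k+1}^{-1}Q_{k+1}^{-1}\phi_k\varepsilon_{k+1}.\tag{12}$$

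If (3) holds and $\mu_k=\nu_k+\gamma(2+M^2+K)$, then

$$\|B_k\|\le(\mu_k/\mu_{k+1})^{1+\gamma}.\tag{13}$$

**Proof.** We have $z_k-\hat\theta_k=(\nu_{k+1}I-Q_k)B_kb_k$. By (5) and (6),

$$z_{k+1}-\hat\theta_{k+1}=(\nu_{k+1}I-Q_k-\phi_k\phi_k^\top)B_kb_k+(Q_{k+1}^{-1}-\nu_{k+1}^{-1}I)\phi_k\varepsilon_{k+1}.$$

Both terms have the left factor $\nu_{k+1}I-Q_{k+1}$. Removing it gives (12).

The matrix $B_k$ is symmetric. Its eigenvalues are the positive numbers $1-(\nu_{k+1}-\nu_k)/(\nu_{k+1}-\lambda)$, where $\lambda$ runs over the eigenvalues of $Q_k$. By (3), $\lambda\ge(\nu_{k+1}-2-M^2-K)/\kappa$, so $\nu_{k+1}-\lambda\le\mu_{k+1}/(1+\gamma)$. Hence

$$\|B_k\|\le1-(1+\gamma)(1-\mu_k/\mu_{k+1}),$$

and Bernoulli's inequality gives (13). ∎

**Proof of Theorem 1.** Fix the algorithm and $n\ge2p$. Define $N$ by $k_N<n\le k_{N+1}$, so that $N\ge2$ and $N\asymp n$. Consider the partial sums of (4),

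$$x_k=\hat\theta_0+\sum_{i<k}g_{n,i}\phi_i,\qquad k\le n .$$

For $m<N$, the string $X_m=(\xi_1,\ldots,\xi_m,s_1,\ldots,s_{k_{m+1}})$ determines $x_{k_{m+1}}$ and $u_{m+1}$. Draw $\theta\sim\pi$, and put

$$\eta_m=\sqrt m\,\xi_mu_{m+1}^\top(\theta-x_{k_{m+1}}).$$

Fix $\tau\in\{0,\pm\frac12\}$. Let $I_m$ indicate a change of sign, $\xi_{m+1}=-\xi_m$. Using independent auxiliary randomness, draw the signs so that

$$P(I_m=1\mid\theta,X_m)=q_m(1+\tau\tanh\eta_m),\qquad m<N.\tag{14}$$

For $m\ge N$ use the probability $q_m$. When $\tau=0$, the regressors are exogenous, and their law does not depend on $\theta$, $n$ or the algorithm.

We check the hypothesis of Lemma 3 for $X_m$. The score $G$ is the prior score plus one martingale difference for each bit and each sign, and these terms are orthogonal.

- A bit contributes at most $M^2\max_{|x|\le LM+\bar c}f^2/[F(1-F)]\le C$ to $E\|G\|^2$.
- The probability (14) at index $i$ lies in $[q_i/2,\,3/4]$, and its gradient in $\theta$ has norm at most $q_i\sqrt i/2$. That sign therefore contributes at most $2iq_i\le C$.

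Thus $E\|G\|^2\le Cm$, and Lemma 3 gives

$$E\eta_m^2\ge E[\eta_m\tanh\eta_m]\ge E\tanh^2\eta_m\ge c.\tag{15}$$

Now let $Z_m=w_m^\top(\theta-x_{k_m})$ for $m\le N$. The steps taken in round $m$ are orthogonal to $w_m$. Consequently,

$$Z_m=w_m^\top(\theta-x_{k_{m+1}})\quad(m<N),\qquad Z_N=w_N^\top\tilde\theta_n .$$

In particular $E\|\tilde\theta_n\|^2\ge cn^{-2\gamma}EZ_N^2$. By (8),

$$Z_{m+1}-Z_m=(I_m-q_m)\,\ell_m\,m^{-1/2}\eta_m .\tag{16}$$

For (i), take $\tau=0$. Then $\{Z_m\}$ is a martingale, and (15)–(16) give

$$EZ_N^2\ge\sum_{m<N}q_m(1-q_m)\ell_m^2m^{-1}E\eta_m^2\ge c\sum_{m<N}m^{2\gamma-2}.$$

Hence $E\|\tilde\theta_n\|^2\ge c\rho_n$.

For (ii), note that the law of $Z_1$ does not depend on $\tau$. Choose $\tau=\pm\frac12$ with $\tau EZ_1\ge0$. Then (14)–(16) give

$$|EZ_N|\ge\frac12\sum_{m<N}q_m\ell_mm^{-1/2}E[\eta_m\tanh\eta_m]\ge c\sum_{m<N}m^{\gamma-3/2}.$$

Hence $E\|\tilde\theta_n\|^2\ge c\rho_n^*$.

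Both bounds are averages over $\theta\sim\pi$, so each holds for some $\theta\in D$. ∎

**Proof of Theorem 2.** Over all strings of signs and bits, the pair $(w_m,\hat\theta_{k_m})$ takes only finitely many values for each $m$. Remove from $D$ the set $\mathcal E$ and all the hyperplanes $\{\theta:w_m^\top(\theta-\hat\theta_{k_m})=0\}$ given by these values. The removed set is null.

Fix any remaining $\theta$. Choose $\xi_{m+1}$ to maximize $|w_{m+1}^\top\tilde\theta_{k_{m+1}}|$, keeping the previous sign in a tie. The resulting regressors are adapted, and $Z_m=w_m^\top\tilde\theta_{k_m}$ is never zero.

Consider a path on which $\hat\theta_n\to\theta$. Since $\mathcal E$ is closed and $\theta\notin\mathcal E$, all steps from some round $m_0$ onward are along the current regressor. Thus

$$w_m^\top\tilde\theta_n=Z_m\qquad\text{for }m\ge m_0,\ k_m\le n\le k_{m+1}.\tag{17}$$

By (8), $w_m$ is a convex combination of the two candidates for $w_{m+1}$. The choice of sign therefore gives $|Z_{m+1}|\ge|Z_m|$ for $m\ge m_0$. Hence

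$$h_m:=|Z_m|/W_m\ge c|Z_{m_0}|\,m^{-\gamma}.\tag{18}$$

Together with (17), this proves the first part of (7).

Next we show that $h_m$ can decrease only at the cost of regret. Fix $m\ge m_0$, and let $x\ne0$ be the planar component of $\tilde\theta_{k_{m+1}}$. Let $\alpha,\alpha^+,\alpha'\in[0,\pi/2]$ be the angles that the line through $x$ makes with the lines through $w_m$, $w_{m+1}^+$ and $w_{m+1}$. With $A=\sqrt{1+d}\,\|x\|$,

$$h_m=A\cos\alpha,\qquad h_{m+1}=A\cos\alpha',\qquad R_{k_{m+1}}^{1/2}=A\sin\alpha'.$$

The two candidates have equal length, so $\alpha'\le\alpha^+$. Lemma 2 gives $\alpha^+\le\alpha+C/m$. Since $\cos\alpha-\cos\alpha'\le\max(\alpha'-\alpha,0)\sin\alpha'$, we obtain

$$h_m-h_{m+1}\le\frac Cm\,R_{k_{m+1}}^{1/2}.$$

Consistency implies $h_m\to0$. Sum the last inequality, and apply the Cauchy–Schwarz inequality on each block $2^jm<i\le2^{j+1}m$:

$$h_m\le C\sum_{i>m}\frac{R_{k_i}^{1/2}}{i}\le C\sum_{j\ge0}(2^jm)^{-1/2}\Big(\sum_{k\le k_{2^{j+1}m}}R_k\Big)^{1/2}.$$

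If $\sum_{k\le n}R_k=o(n^{1-2\gamma})$, the right side is $o(m^{-\gamma})$, contradicting (18). As $1-2\gamma=(\kappa-3)/(\kappa-1)$, the second part of (7) follows. ∎

**Proof of Theorem 3.** Condition (3) remains true when $\kappa$ is increased. If $\kappa\le2$, replace it by $5/2$, which leaves the orders of $\rho_n$ and $\rho_n^*$ unchanged. We may thus assume $\gamma<1$.

By (3), $\nu_k\asymp\mu_k\asymp k+1$ and $\|Q_k^{-1}\|\le C/(k+1)$. From (5) and Lemma 4,

$$z_k-\theta=Q_k^{-1}(U_k+\Gamma_k),\qquad U_k=\sum_{i<k}\phi_i\omega_{i+1},\qquad \Gamma_k=z_0-\theta+\sum_{i<k}\phi_ir_i .\tag{19}$$

Here $\|U_k\|_{L^2}\le C\sqrt k$ and $\|\Gamma_k\|_{L^2}\le C\log(k+2)$. Therefore $E\|z_n-\theta\|^2\le C/n$.

Iterating (12) gives $z_n-\hat\theta_n=\sum_{k<n}H_{n,k}\varepsilon_{k+1}$, where

$$H_{n,k}=\nu_{k+1}^{-1}(\nu_nI-Q_n)B_{n-1}\cdots B_{k+1}Q_{k+1}^{-1}\phi_k .$$

These vectors depend only on the regressors. By (13),

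$$\|H_{n,k}\|\le Cn^{-\gamma}(k+1)^{\gamma-1}.\tag{20}$$

Split the innovation as

$$\varepsilon_{k+1}=\omega_{k+1}-\phi_k^\top Q_k^{-1}U_k+(r_k-\phi_k^\top Q_k^{-1}\Gamma_k),$$

and correspondingly write $z_n-\hat\theta_n=T_{1,n}-T_{2,n}+T_{3,n}$.

*The first term.* We have $T_{1,n}=\mu_n^{-1-\gamma}(\nu_nI-Q_n)Y_n$, where $Y_0=0$ and

$$Y_{k+1}=(\mu_{k+1}/\mu_k)^{1+\gamma}B_kY_k+\mu_{k+1}^{1+\gamma}\nu_{k+1}^{-1}Q_{k+1}^{-1}\phi_k\omega_{k+1}.$$

The coefficients are $\mathcal F_k$-measurable. By (13),

$$E(\|Y_{k+1}\|^2\mid\mathcal F_k)\le\|Y_k\|^2+C(k+1)^{2\gamma-2}.\tag{21}$$

Since $\|T_{1,n}\|\le Cn^{-\gamma}\|Y_n\|$, it follows that $E\|T_{1,n}\|^2\le C\rho_n$.

*The second term.* By (20),

$$\|T_{2,n}\|\le Cn^{-\gamma}\sum_{k<n}(k+1)^{\gamma-2}\|U_k\|.\tag{22}$$

Minkowski's inequality gives $E\|T_{2,n}\|^2\le C\rho_n^*$.

For exogenous regressors, exchange the order of summation:

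$$T_{2,n}=\sum_{i<n}\Big(\sum_{i<k<n}H_{n,k}\phi_k^\top Q_k^{-1}\phi_i\Big)\omega_{i+1}.$$

Because $\gamma<1$, the inner sum has norm at most $Cn^{-\gamma}(i+1)^{\gamma-1}$. Conditionally on all the regressors, the $\omega_{i+1}$ are still bounded martingale differences. Hence $E\|T_{2,n}\|^2\le C\rho_n$ in this case.

*The third term.* By (20), $\|T_{3,n}\|\le Cn^{-\gamma}\Xi$, where

$$\Xi=\sum_{k\ge0}\big[(k+1)^{\gamma-1}|r_k|+(k+1)^{\gamma-2}\|\Gamma_k\|\big].$$

By (9), the terms with $2^j\le k+1<2^{j+1}$ have total $L^2$ norm at most $C(j+1)2^{j(\gamma-1)}$. Thus $\|\Xi\|_{L^2}\le C$, and $E\|T_{3,n}\|^2\le Cn^{-2\gamma}\le C\rho_n$.

Since $1/n\le C\rho_n$ and $\rho_n\le C\rho_n^*$, parts (i) and (ii) follow. Part (iv) follows from (i) and $R_k\le M^2\|\tilde\theta_k\|^2$.

For (iii), let $\gamma<1/2$. By (21) and the supermartingale convergence theorem, $\|Y_k\|$ is almost surely bounded. The series in (22), extended to infinity, has finite expectation. Thus all three terms are $O(n^{-\gamma})$ almost surely.

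In (19), Azuma's inequality and the Borel–Cantelli lemma give $\|U_n\|=O(\sqrt{n\log n})$. Also $\|\Gamma_n\|\le C(1+n^{1-\gamma}\Xi)$. So $\|z_n-\theta\|=O(n^{-\gamma})$, and hence $\|\tilde\theta_n\|=O(n^{-\gamma})$. Summing $R_k\le M^2\|\tilde\theta_k\|^2$ gives the regret bound.

Strong consistency for $\kappa\le3$ follows by applying (iii) with $\kappa=4$. ∎

## 4 Examples

**Example 1 (uniform PE cannot be weakened to PE).** Take $p=2$, $c_k=0$ and standard Gaussian noise. Consider the gradient recursion

$$\hat\theta_{k+1}=\hat\theta_k+\alpha_k\phi_k\big[s_{k+1}-1+F(-\phi_k^\top\hat\theta_k)\big].$$

Under uniform PE, a sufficiently large gain of order $1/k$ gives mean square error $O(1/n)$ (Ke et al., 2022).

On the regressors of Theorem 1(i) with $\kappa=5$, the worst-case mean square error is at least $cn^{-1/2}$. With $\kappa=21$ it is at least $cn^{-1/10}$. These bounds hold however $\alpha_k$ is chosen from the available data, and also for the averaged iterates.

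In this example the regressor turns by $O(1/k)$ per step, except at changes of sign. The expected number of such changes between times $n$ and $2n$ is bounded. The cumulative Gram matrix is therefore well conditioned although most short windows are nearly singular.

**Example 2 (logarithmic regret without consistency).** The first alternative in Theorem 2 does occur. Let $\Pi_I$ be the Euclidean projection onto $D$, and put $z^{(j)}=\Pi_I(z_{2^j})$, with $z_k$ given by (5). Starting from $\hat\theta_1=\hat\theta_0\in D$, define

$$\hat\theta_{k+1}=\Pi_I\big\{\hat\theta_k+M^{-2}\phi_k\phi_k^\top(z^{(j)}-\hat\theta_k)\big\},\qquad 2^j\le k<2^{j+1}.$$

This relaxed Kaczmarz iteration is a safeguarded recursion. Each step decreases $\|z^{(j)}-\hat\theta_k\|^2$ by at least $M^{-2}[\phi_k^\top(z^{(j)}-\hat\theta_k)]^2$. Hence

$$\sum_{2^j\le k<2^{j+1}}R_k\le8M^2L^2+2^{j+1}M^2\|z_{2^j}-\theta\|^2 .$$

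By Theorem 3(i), $E\sum_{k\le n}R_k=O(\log n)$ for every $\kappa$-exciting sequence. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ then give $\sum_{k\le n}R_k=o(n^a)$ almost surely, for each $a>0$. On the regressors of Theorem 2, this recursion therefore has logarithmic expected regret and is almost surely inconsistent.

## 5 Concluding remarks

Under Assumptions 1–4, scalar gains can match the mean square rate of a matrix gain on all $\kappa$-exciting regressors exactly when $\kappa<3$. For $\kappa>3$, no safeguarded recursion has the error guarantee of ZZG, and none combines their regret guarantee with consistency. The need for a matrix gain, which they argued informally, thus appears already under persistent excitation.

The lower bounds do not cover data-dependent momentum, coordinatewise gains or the reuse of stored regressors. The regressors constructed here also lack the shift structure of an FIR model. The exact rates in those settings remain to be found, as does a version of Theorem 2 whose feedback rule does not depend on $\theta$.

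## References

Becker, A. H., Kumar, P. R., and Wei, C. Z. (1985). Adaptive control with the stochastic approximation algorithm: Geometry and convergence. *IEEE Trans. Automat. Control*, 30, 330–338.

Chen, H. F., and Guo, L. (1986). The limit of stochastic gradient algorithm for identifying systems not persistently excited. *Kexue Tongbao*, 31, 1302–1306.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.*, 25, 463–483.

Ge, R., Kakade, S. M., Kidambi, R., and Netrapalli, P. (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838.

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Review*, 15, 318–334.

Guo, J., and Zhao, Y. (2013). Recursive projection algorithm on FIR system identification with binary-valued observations. *Automatica*, 49, 3396–3401.

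Ke, J., Wang, Y., Zhao, Y., and Zhang, J.-F. (2022). Recursive identification of binary-valued systems under uniform persistent excitations. arXiv:2212.01777.

Nemirovski, A. S., and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Polyak, B. T., and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 838–855.

Varre, A., and Flammarion, N. (2022). Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744.

Yao, S., and Zhang, L. (2025). On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation. arXiv:2511.19981.

Zhang, L., and Guo, L. (2022). Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation. arXiv:2207.02422.

Zhang, L., Zhao, Y., and Guo, L. (2022). Identification and adaptation with binary-valued observations under non-persistent excitation condition. *Automatica*, 138, 110158. arXiv:2107.03588.
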